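# Taking Over Q-Learning: An Honest-Majority Theorem for Attacks on Cost Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many states an adversary must compromise before falsified cost signals let it choose the policy of a $Q$-learning agent. For Markov decision processes (MDPs) with $m\ge3$ controls, we show that the critical share of the states is $1/2-\Theta(1/m)$. Below the share $1/2-1/(m-2)$, a stealthy adversary can force only an exponentially small fraction of the policies. This holds in every MDP, for every discount factor and for falsifications of any size. Above the share $1/2-1/(2m-2)$, there are MDPs in which almost every policy can be forced, whatever the true costs are. A linear number of states is needed for every $m\ge3$, while three states can suffice for $m=2$. Bounded adaptive attacks obey the same limits. Unbounded adaptive attacks do not: in almost every MDP, they force any policy from only $m$ states.

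Reinforcement learning (RL) agents in traffic networks, power systems and robot teams receive their cost signals from many separate sensors. An adversary seldom holds all of them. However, $Q$-learning propagates values from state to state, so a false cost reported in one place changes decisions in places that were never attacked. A defender therefore needs to know how much of the system can be lost before the adversary dictates the behavior of the rest.

Most work on policy poisoning restricts the magnitude or the frequency of the attack (Ma et al., 2019; Zhang et al., 2020; Maity and Mitra, 2025; Aguilar Escamilla et al., 2026). Huang and Zhu (2019, 2020) also restrict its location. For a given MDP, set of states and target policy, they give linear inequalities under which a stealthy attack on those states forces the target for all true costs. Their test concerns one target at a time, and it leaves open how many states are needed.

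The closest answers come from polytope theory. Sanyal (2009) and Rörig and Sanyal (2012) show that a projection of a product of simplices to low dimension must lose a vertex. In our language, a minority of the states fails to force *at least one* policy. The upper bound theorem (McMullen, 1970) allows at most $(Cm)^{n/2}$ behaviors on the unattacked part of an $n$-state MDP, for an absolute constant $C$. This protects shares up to $1/2-O(1/\log m)$. Montúfar et al. (2022) count the regions of shallow maxout networks, which correspond to MDPs whose unattacked states do not lead to one another.

In this paper, we bound the fraction of policies that can be forced in an arbitrary MDP by a binomial tail. We then construct MDPs that achieve a similar tail. The two results determine the distance of the critical share from $1/2$ up to a factor that tends to two. The upper bound uses the crossing number of van Kampen (1933), the colored stresses of Kalai et al. (2016), and the characteristic-two anisotropy idea of Papadakis and Petrotou (2020). The preprint *Of links and rings* (2026, Theorem 8.3) excludes uncolored generic stresses when van Kampen's obstruction vanishes. We need a colored variant and prove it directly.

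Sec. 1 recalls $Q$-learning, and Sec. 2 describes the attack model. Sec. 3 proves the limits, the construction and the results on non-stealthy attacks. Sec. 4 gives a case study, and Sec. 5 concludes.

## 1 Preliminaries on Q-Learning

Consider an MDP $\langle S,A,g,P,\alpha\rangle$ with $n\ge2$ states, controls $A=\{1,\dots,m\}$ where $m\ge2$, costs $g(i,u)$, and discount factor $\alpha\in(0,1)$. Write $P_{iu}=(p_{ij}(u))_{j\in S}$. Along a trajectory $(i_t,u_t)$, the agent receives cost signals $\tilde g_t$ and updates
$$Q_{t+1}(i_t,u_t)=(1-\gamma_t)Q_t(i_t,u_t)+\gamma_t\big(\tilde g_t+\alpha V_t(i_{t+1})\big),\qquad V_t(j)=\min_vQ_t(j,v).\tag{1}$$
For definiteness, controls are explored uniformly at random and the resulting chain is irreducible. The stepsize $\gamma_t$ is the reciprocal of the number of visits to $(i_t,u_t)$ up to and including time $t$.

Suppose that $\tilde g_t=\tilde g(i_t,u_t)$ for a fixed function $\tilde g$. Then $Q_t$ converges almost surely to the unique solution of
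$$\tilde Q^*(i,u)=\tilde g(i,u)+\alpha\sum_jp_{ij}(u)\min_v\tilde Q^*(j,v)\tag{2}$$
(Bertsekas and Tsitsiklis, 1996, Chapter 5). Until Sec. 3.4 we use only (2), so those results apply to any learner that solves this equation.

## 2 Attacks on a Subset of States

The adversary knows the model and everything that the agent has observed. It can replace the cost signals at a set $\tilde S$ of $k$ *compromised* states. The other $h=n-k\ge1$ states are *honest* and form the set $S_0$.

**Definition 1.** As in Huang and Zhu (2020), an attack is *stealthy* if its signals come from a fixed function $\tilde g$. Here $\tilde g=g$ on $S_0\times A$. The attack *forces* a policy $\mu^\dagger$ if $\mu^\dagger(i)$ is the unique minimizer of $\tilde Q^*(i,\cdot)$ for every $i$.

Let $\mathbf 1_i$ be the $i$-th unit vector. For honest $i$ and $J\in\mathbb R^n$, put
$$a_{iu}=\alpha P_{iu}-\mathbf 1_i,\qquad s_{iu}(J)=g(i,u)+a_{iu}\cdot J.$$
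Call a pattern $\sigma\in A^{S_0}$ *attainable* if some $J^\sigma$ satisfies
$$s_{i\sigma_i}(J^\sigma)=0,\qquad s_{iu}(J^\sigma)>0\quad(i\in S_0,\ u\ne\sigma_i).\tag{3}$$

**Lemma 1.**
(a) *A stealthy attack can force $\mu^\dagger$ if and only if its restriction to $S_0$ is attainable.*
(b) *A pattern attainable for $g=0$ is attainable for every $g$. This remains true after a sufficiently small change of $P$.*

*Proof.* (a) If $\mu^\dagger$ is forced, take $J(i)=\min_u\tilde Q^*(i,u)$. Conversely, let $J$ satisfy (3), and set
$$\tilde g(c,u)=J(c)-\alpha P_{cu}\cdot J+\mathbb 1\{u\ne\mu^\dagger(c)\}\qquad(c\in\tilde S).$$
Then $\tilde g(i,u)+\alpha P_{iu}\cdot J$ solves (2) and has the required minimizers.

(b) The vectors $a_{i\sigma_i}$, $i\in S_0$, are linearly independent, because their honest coordinates form a strictly diagonally dominant matrix. So the equalities in (3) have a solution $J_0$ for any $g$. Add to $J_0$ a large multiple of the solution of (3) for $g=0$. Independence also lets a solution of the equalities vary continuously with $P$, which preserves the strict inequalities. ∎

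Attainability for $g=0$ is the condition of Huang and Zhu (2020), written in terms of values. Let $\mathcal F$ be the set of attainable patterns. By Lemma 1,
$$\nu=|\mathcal F|/m^h$$
is the fraction of all policies that the adversary can force.

## 3 Q-Learning with Partially Manipulated Cost Signals

Let $\beta(N,x)$ be the probability that a binomial variable with $N$ trials and success probability $1-2/m$ is at most $x$.

### 3.1 Fundamental Limits of Stealthy Attacks

The points $a_{iu}$ lie in an affine space of dimension $n-1$, and each pattern spans a simplex there. We will see that simplices coming from attainable patterns cannot cross, while every large family of patterns produces a crossing.

Let $\mathbb K$ be the field of rational functions over $\mathbb F_2$ in indeterminates $\xi_{iu}$, one for each $(i,u)\in S_0\times A$. Define
$$W_i=\Big\{x\in\mathbb K^A:\ \sum_ux_u=\sum_u\xi_{iu}x_u=0\Big\}.$$
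For $T\subseteq S_0$, a *stress* on $T$ is an element of $\bigotimes_{i\in T}W_i$. Equivalently, it is a function $w:A^T\to\mathbb K$ that belongs to $W_i$ whenever all coordinates except the $i$-th are fixed.

Identify $\sigma\in A^T$ with the set $\{(i,\sigma_i):i\in T\}$. Given points indexed by $T\times A$, say that $\sigma$ and $\tau$ *cross* if they are disjoint and the convex hulls of their points meet.

**Lemma 2.** *Let $w$ be a nonzero stress on $T$, where $|T|=r\ge2$. For any points in $\mathbb R^{2r-2}$ indexed by $T\times A$, two patterns in the support of $w$ cross.*

*Proof.* Crossing is a closed condition and there are finitely many pairs. We may therefore assume general position, meaning that any $2r-1$ points are affinely independent. Define
$$Z(\sigma,\tau)=w(\sigma)w(\tau)\prod_{i\in T}(\xi_{i\sigma_i}+\xi_{i\tau_i}).$$
This function is symmetric and vanishes unless $\sigma$ and $\tau$ are disjoint. Since $w$ is a stress,
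$$\sum_{\sigma_i\in A}Z(\sigma,\tau)=0\tag{4}$$
when $\tau$ and the other coordinates of $\sigma$ are fixed. Let $I$ be the sum of $Z(\sigma,\tau)$ over unordered crossing pairs. It suffices to prove $I\ne0$.

*Step 1: $I$ does not depend on the points.* In general position, $2r$ points have one affine dependence up to scale. Its coefficients are the signed determinants of the $(2r-1)$-point subsets. Disjoint patterns $\sigma,\tau$ cross exactly when they are the two sign classes of the dependence on $\sigma\cup\tau$. In particular, $I$ is locally constant.

After a small perturbation, any two configurations can be joined by moving one point at a time along generic segments. There are finitely many critical times. At each of them, the determinant of exactly one $(2r-1)$-point set $X$ vanishes and changes sign. Every proper subset of $X$ is then independent, so the dependence on $X$ has no zero coefficient. Call its sign classes $X^+$ and $X^-$.

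For $v\notin X$, only the coefficient of $v$ changes sign in the dependence on $X\cup\{v\}$. Thus the pairs that start or stop crossing are exactly the pairs of patterns obtained by adding one point to $X^+$ or to $X^-$. If there are any, one class is a pattern $\tau$, and the other is a pattern with one coordinate $i$ missing. The missing coordinate can take any value except $\tau_i$. In characteristic two, the change in $I$ is therefore the sum (4), which is zero.

*Step 2: a convenient configuration.* Place the points on the curve $(t,t^2,\dots,t^{2r-2})$, ordered first by state and then by control. The dependence among $2r$ points on this curve has alternating signs. So two patterns cross exactly when one is smaller than the other in every coordinate. Hence $I=L(w,w)$, where
$$L=\bigotimes_{i\in T}L_i,\qquad L_i(x,y)=\sum_{u<v}(\xi_{iu}+\xi_{iv})x_uy_v.$$
For $x,y\in W_i$,
$$L_i(x,y)+L_i(y,x)=\sum_{u,v}(\xi_{iu}+\xi_{iv})x_uy_v=0,$$
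$$L_i(x,x)=\sum_u\xi_{iu}x_u\sum_{v\ne u}x_v=\sum_u\xi_{iu}x_u^2.$$
The first identity shows that $L$ is symmetric on stresses. Hence $w\mapsto L(w,w)$ is additive. It follows that
$$I=\sum_{\sigma\in A^T}w(\sigma)^2\prod_{i\in T}\xi_{i\sigma_i},\tag{5}$$
since both sides are additive in $w$ and agree on pure tensors by the second identity.

*Step 3: the sum (5) is nonzero.* Clear denominators in $w$. The square of a polynomial over $\mathbb F_2$ has only even exponents. So, in every monomial of the term indexed by $\sigma$, the variables with odd exponent are exactly the $\xi_{i\sigma_i}$. Different terms cannot cancel, and at least one is nonzero. ∎

The next lemma is a dimension count in the manner of Frankl and Pach (1983).

**Lemma 3.** *Let $D\ge0$ be an integer and let $\mathcal G\subseteq A^{S_0}$ satisfy*
$$|\mathcal G|>\sum_{j\le D}\binom hj(m-2)^j2^{h-j}.$$
*Then some $T\subseteq S_0$ with $|T|>D$ carries a nonzero stress supported on restrictions of patterns in $\mathcal G$.*

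*Proof.* For $e\in\{0,\dots,m-1\}^{S_0}$, put $\chi_e(\sigma)=\prod_i\xi_{i\sigma_i}^{e_i}$ and $T(e)=\{i:e_i\ge2\}$. By the Vandermonde determinant, the $\chi_e$ form a basis of the functions $A^{S_0}\to\mathbb K$. The sum in the statement counts the $e$ with $|T(e)|\le D$. Hence some nonzero $w_0$ supported on $\mathcal G$ satisfies
$$\langle w_0,\chi_e\rangle:=\sum_\sigma w_0(\sigma)\chi_e(\sigma)=0\quad\text{whenever }|T(e)|\le D.$$

Among the $e$ with $\langle w_0,\chi_e\rangle\ne0$, choose one for which $T=T(e)$ has the smallest size. Then $|T|>D$. For $\tau\in A^T$, define
$$w(\tau)=\sum_{\sigma:\ \sigma|_T=\tau}w_0(\sigma)\prod_{i\notin T}\xi_{i\sigma_i}^{e_i}.$$
This function is nonzero by the choice of $e$, and it has the required support. By minimality, it is orthogonal to every basis monomial on $A^T$ whose exponent at some $i$ is $0$ or $1$. The monomials in the other coordinates span all functions of those coordinates. So $w$ satisfies the two equations of $W_i$ whenever those coordinates are fixed. ∎

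**Theorem 1 (Honest Majority).** *In every MDP and for every compromised set,*
$$\nu\le\beta(h,n/2).$$

*Proof.* Suppose not. Lemma 3 with $\mathcal G=\mathcal F$ and $D=\lfloor n/2\rfloor$ gives a nonzero stress on a set $T$ of size $r\ge(n+1)/2$. The coordinates of each $a_{iu}$ sum to $\alpha-1$. So these points lie in an affine space of dimension $n-1\le2r-2$.

By Lemma 2, there are $\sigma,\tau\in\mathcal F$ that differ at every state of $T$, and probability vectors $y,y'$ on $T$, such that
$$\sum_{i\in T}y_ia_{i\sigma_i}=\sum_{i\in T}y_i'a_{i\tau_i}.$$
The function
$$J\longmapsto\sum_{i\in T}y_i's_{i\tau_i}(J)-\sum_{i\in T}y_is_{i\sigma_i}(J)$$
is therefore constant. By (3), it is positive at $J^\sigma$ and negative at $J^\tau$, a contradiction. ∎

**Remark 1.** Condition (3) involves only the honest rows of $P$. The bound therefore also holds against an adversary who rewrites the transition probabilities out of the compromised states.

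### 3.2 Attacks on Few States

For $m=3$ and $m=4$, Theorem 1 gives no exponential decay. The next bound covers these cases. It applies the hard Lefschetz theorem to a subcomplex of a polytope, an idea due to Kalai (1991).

Recall that the face ring $\mathbb R[\Delta]$ of a simplicial complex is the polynomial ring on its ground set, modulo the monomials whose supports are not faces. We use the following consequence of Stanley (1980): *the face ring of the boundary of a simplicial $n$-dimensional polytope, modulo $n+1$ generic linear forms, vanishes in all degrees above $n/2$.*

**Theorem 2 (Square-Root Bound).** *If $m\ge3$ and $k\le h$, then*
$$|\mathcal F|\le\binom{\lceil n/2\rceil+1}{k+1}\,2^h\,(m-1)^{n/2}.$$

*Proof.* Assume $\mathcal F\ne\varnothing$, and let $\Delta$ be the complex of all subsets of attainable patterns. The $mh\ge n+1$ points $(a_{iu},g(i,u))$ lie in an affine space of dimension $n$. For $\sigma\in\mathcal F$, condition (3) gives an affine function that vanishes on the points of $\sigma$ and is positive on the others. The points of $\sigma$ are affinely independent, so such a function still exists after a small perturbation to general position. Thus $\Delta$ is a subcomplex of the boundary of a simplicial $n$-dimensional polytope.

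Take generic linear forms $\theta_1,\dots,\theta_{n+1}$ and put $R=\mathbb R[\Delta]/(\theta_1,\dots,\theta_h)$. The complex generated by all patterns is a join of $h$ sets of $m$ points. Its face ring is Cohen–Macaulay with Hilbert series $(1+(m-1)z)^h/(1-z)^h$. Since $\mathbb R[\Delta]$ is a quotient of that ring,
$$\dim R_j\le\binom hj(m-1)^j.\tag{6}$$

As a module over $\mathbb R[\theta_1,\dots,\theta_h]$, the ring $\mathbb R[\Delta]$ has $\dim R$ homogeneous generators. Its dimension in degree $l$ is thus at most $\binom{l+h-1}{h-1}\dim R$. Each attainable pattern is the support of $\binom{l-1}{h-1}$ monomials of degree $l$. Letting $l\to\infty$ gives $|\mathcal F|\le\dim R$.

Put $D=\lfloor n/2\rfloor\le h$. Stanley's theorem gives
$$R_j=\theta_{h+1}R_{j-1}+\dots+\theta_{n+1}R_{j-1}\qquad(j>D).$$
Also, $R_j=0$ for $j>h$. So $R$ is spanned by elements of degree at most $D$, multiplied by monomials of degree at most $h-D$ in these $k+1$ forms. The number of such monomials is
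$$\binom{h-D+k+1}{k+1}=\binom{\lceil n/2\rceil+1}{k+1}.$$
Finally, (6) gives $\sum_{j\le D}\dim R_j\le2^h(m-1)^{n/2}$. ∎

### 3.3 Vulnerable Environments and the Critical Share

We now construct MDPs in which the adversary comes close to these limits. A *triangular system* with input $x\in\mathbb R^k$ is a recursion
$$y_i=\min_{u\in A}\ell_{iu}(x,y_1,\dots,y_{i-1}),\qquad i=1,\dots,h,$$
where the $\ell_{iu}$ are affine with arbitrary real coefficients. It *produces* $\sigma$ if, for some input, $\sigma_i$ is the unique minimizer at every step.

**Lemma 4.** *For every triangular system and every $\alpha$, there is an MDP with $k$ compromised and $h$ honest states in which all produced patterns are attainable. If the $\ell_{iu}$ are linear, one can take $g=0$.*

*Proof.* Order the states with the compromised ones first, and let $J=x$ on $\tilde S$. For honest $i$, define successively
$$J(i)=\epsilon_i\Big(y_i+M_i\sum_{j\prec i}J(j)\Big),\qquad\epsilon_i>0.$$
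Inductively, $x,y_1,\dots,y_{i-1}$ are linear functions of the earlier values of $J$. Hence
$$J(i)=\min_u\Big(c_{iu}+\sum_{j\prec i}b_{iuj}J(j)\Big),$$
with the same minimizers as before. Choose $M_i$ large enough that all $b_{iuj}\ge0$. Then choose $\epsilon_i$ small enough that $\bar b_{iu}:=\sum_jb_{iuj}\le\alpha$.

With $\kappa_{iu}=(1-\alpha)/(1-\bar b_{iu})$, set
$$p_{ij}(u)=\frac{\kappa_{iu}b_{iuj}}{\alpha}\quad(j\prec i),\qquad p_{ii}(u)=1-\frac{\kappa_{iu}\bar b_{iu}}{\alpha},\qquad g(i,u)=\kappa_{iu}c_{iu}.$$
These are valid probabilities because $\bar b_{iu}\le\alpha$. Since $1-\alpha p_{ii}(u)=\kappa_{iu}$,
$$s_{iu}(J)=\kappa_{iu}\Big(c_{iu}+\sum_{j\prec i}b_{iuj}J(j)-J(i)\Big).$$
This gives (3). In the linear case all $c_{iu}$ vanish. The transitions out of compromised states are arbitrary. ∎

The construction groups the honest states in pairs. For $2m$ of the $m^2$ targets of a pair, the adversary spends nothing. For the others, it spends two roots of one polynomial shared by all pairs. The pairs are linked by folding, as in deformed products of polygons (Amenta and Ziegler, 1999; Sanyal and Ziegler, 2010).

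**Theorem 3 (Takeover).** *For all $m\ge2$, $k\ge3$, $h\ge1$ and $\alpha\in(0,1)$, there is a transition kernel with positive entries such that, for every true cost,*
$$\nu\ge\beta\big(\lceil h/2\rceil,(k-3)/2\big).$$

*Proof.* By Lemmas 1(b) and 4, it suffices to build a linear triangular system that produces this fraction of the patterns. We may assume $h=2N$, since deleting the last step cannot lower the fraction.

*Step 1: one pair.* Take a convex polygon $\{z\in\mathbb R^2:1+d_v\cdot z\ge0\ \forall v\}$ with $2m$ edges, no two parallel. Label the edges by $v\in\{1,2\}\times A$ so that the first index alternates around the polygon. Call $(u,u')$ *adjacent* if the edges $(1,u)$ and $(2,u')$ share a vertex. Exactly $2m$ pairs are adjacent. For a large constant $M$, put $\delta_{(1,l)}=M^{-l}$ and $\delta_{(2,l)}=0$.

For each $(u,u')$, we find a point $z$ and a polynomial $f$ with $f(0)=1$ such that
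$$d_v\cdot z+f(\delta_v)\ \text{ is zero for }v\in\{(1,u),(2,u')\}\text{ and positive for all other }v.\tag{7}$$
For an adjacent pair, take the common vertex and $f=1$. Otherwise, let $z$ be the midpoint of the edge $(2,u')$, put $c_l=1+d_{(1,l)}\cdot z>0$, and take
$$f(t)=1-(c_u+1)M^ut+M^{2u}t^2.$$
Condition (7) is immediate for $v=(2,l)$. For $v=(1,l)$, the expression equals
$$c_l-(c_u+1)M^{u-l}+M^{2(u-l)}.$$
This is zero for $l=u$. It is positive for all other $l$ when $M$ is large.

*Step 2: a shared polynomial.* Regard a pattern as $N$ pairs of controls. Call it *good* if at most $(k-3)/2$ of them are nonadjacent. The good patterns make up exactly the fraction in the theorem.

Fix a good pattern, and let $(z_b,f_b)$ satisfy (7) for its $b$-th pair. The polynomial
$$q(t)=\prod_{b=1}^Nf_b\big((t-b)/\epsilon\big)$$
has degree at most $k-3$. Each $f_b$ is either $1$ or a quadratic with positive leading coefficient and $f_b(0)=1$. Hence $q(b)>0$ for small $\epsilon$, and
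$$q(b+\epsilon\delta_v)/q(b)\longrightarrow f_b(\delta_v)\qquad(\epsilon\to0).$$
Define
$$\psi_{b,v}(z,q)=d_v\cdot z+q(b+\epsilon\delta_v).$$
The two edges selected by the $b$-th pair are not parallel. So their two functions $\psi_{b,v}(\cdot,q)$ vanish together at a unique point $z_b^*$, and $z_b^*/q(b)\to z_b$. By (7), the other $\psi_{b,v}(z_b^*,q)$ are positive for small $\epsilon$. Fix one $\epsilon$ that works for all good patterns.

*Step 3: folding.* The input consists of a point $z^1\in\mathbb R^2$ and the $k-2$ coefficients of a polynomial $q$ of degree at most $k-3$. For a constant $\Lambda$, define
$$\Psi_b(z,q)=\Big(\min_u\psi_{b,(1,u)}(z,q),\ \min_u\psi_{b,(2,u)}(z,q)\Big),\qquad z^{b+1}=\Lambda\,\Psi_b(z^b,q).$$
The coordinates of the $\Psi_b(z^b,q)$ form a linear triangular system with $2N$ steps.

For a good pattern, take $q$ from Step 2. On a small bounded neighborhood $U_b$ of $z_b^*$, the unique minimizers are the prescribed controls. There $\Psi_b(\cdot,q)$ is an invertible affine map that sends $z_b^*$ to $0$. So $\Lambda\Psi_b(U_b,q)\supseteq U_{b+1}$ when $\Lambda$ is large, and one $\Lambda$ serves all $b<N$ and all good patterns. Choose $z^N\in U_N$ and take preimages $z^{N-1}\in U_{N-1},\dots,z^1\in U_1$. The input $(z^1,q)$ produces the pattern. ∎

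Let $\nu^*$ be the largest value of $\nu$ over all MDPs and compromised sets with given $n,m,k$ and $\alpha$. The three bounds combine into our main result.

**Theorem 4 (Critical Share).** *Fix $m\ge3$ and $\rho\in(0,1)$. In (a) and (b), $k=\lfloor\rho n\rfloor$, $n$ is large, and $c>0$ depends only on $m$ and $\rho$.*

(a) *If $\rho<\frac12-\frac1{m-2}$, or if $\rho\le\frac1{100}$, then $\nu^*\le e^{-cn}$.*

(b) *If $\rho>\frac12-\frac1{2m-2}$, then $\nu^*\ge1-e^{-cn}$.*

(c) *For all $n$ and $k$, we have $\nu^*=1$ if and only if $k\ge n/2$.*

*Proof.* (a) The first condition says that $(1-\rho)(1-2/m)>1/2$. Apply Hoeffding's inequality in Theorem 1.

Under the second condition, let $H(x)=-x\ln x-(1-x)\ln(1-x)$. Theorem 2 gives
$$\frac1n\ln\nu^*\le\frac12H(0.02)+0.99\ln\frac2m+\frac12\ln(m-1)+o(1).$$
The constant on the right decreases in $m$ for $m\ge3$. At $m=3$ it is less than $-0.005$.

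(b) The condition says that $\rho>(1-\rho)(1-2/m)$. Apply Hoeffding's inequality in Theorem 3.

(c) If $h>n/2$, then $\beta(h,n/2)<1$. If $k\ge h$, the triangular system $y_i=\min_u(u^2-2ux_i)$ produces every $\sigma$ by taking $x_i=\sigma_i$. Apply Lemma 4. ∎

Part (c) is the counterpart of the obstruction of Sanyal (2009) and Rörig and Sanyal (2012). Parts (a) and (b) show how quickly a single missing policy becomes almost all policies.

**Remark 2.** In case (a), the adversary cannot even approximate a typical target. At most $\sum_{j\le\epsilon n}\binom njm^j$ policies differ from a given one in at most $\epsilon n$ states, and this is below $e^{cn/2}$ for small $\epsilon$. So all but an exponentially small fraction of targets differ from every policy that can be forced in more than $\epsilon n$ states.

**Remark 3.** For fixed $k,m\ge3$, Theorems 2 and 3 place the largest possible $|\mathcal F|$ between $(2m)^{h/2}$ and $(4m-4)^{h/2}$, up to polynomial factors. For $m=2$, Theorem 3 gives $\nu=1$ with three compromised states.

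### 3.4 Attacks That Are Not Stealthy

Now let the signals at compromised states depend arbitrarily on the history, including the successor state $i_{t+1}$. Say that the agent *settles on* $\sigma$ if
$$\liminf_t\big(Q_t(i,u)-Q_t(i,\sigma_i)\big)>0\qquad(i\in S_0,\ u\ne\sigma_i).$$

**Theorem 5 (Bounded Attacks).** *If the falsified signals are bounded, then almost surely any pattern on which the agent settles belongs to $\mathcal F$.*

*Proof.* By (1), $Q_t$ is bounded. Almost surely, the number of transitions $(i,u,j)$ before time $t$ is $t\,\pi(i,u)p_{ij}(u)+o(t)$, where $\pi>0$ is the stationary distribution. In particular, $\gamma_t=O(1/t)$ and $V_{t+1}-V_t=O(1/t)$.

Put $\bar V_t=t^{-1}\sum_{l<t}V_l$. Summation by parts gives
$$\frac1t\sum_{l<t}\mathbb 1\{(i_l,u_l,i_{l+1})=(i,u,j)\}V_l(j)=\pi(i,u)p_{ij}(u)\bar V_t(j)+o(1).$$
With our stepsizes, $Q_t(i,u)$ is the average of its past update targets. So, for honest $i$,
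$$Q_t(i,u)-V_t(i)=s_{iu}(\bar V_t)+\bar V_t(i)-V_t(i)+o(1).\tag{8}$$

Average (8) over time with weights proportional to $1/(t+1)$. The average of $V_t-\bar V_t$ tends to zero, because $(V_t-\bar V_t)/(t+1)=\bar V_{t+1}-\bar V_t$. Let $J$ be a limit point of the averages of $\bar V_t$. If the agent settles on $\sigma$, the left side of (8) is eventually zero for $u=\sigma_i$. For the other controls, it is eventually above a positive constant. Thus $J$ satisfies (3). ∎

Boundedness is essential. With large signals, a compromised state can show a different average value to each honest state.

**Theorem 6 (Unbounded Attacks).** *Suppose that all transition probabilities are positive and that, for each honest $i$, the matrix $(p_{ic}(u))_{u\in A,\,c\in\tilde S}$ has rank $m$. For any $k\ge m$, this holds for almost every $P$. Then, for every $g$ and $\mu^\dagger$, there is an attack with signals of size $O(t)$ under which, almost surely, the greedy policy is eventually $\mu^\dagger$ and*
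$$Q_t(i,u)\to\mathbb 1\{u\ne\mu^\dagger(i)\}\qquad(i\in S_0).$$

*Proof.* We will choose a vector $x_c\in\mathbb R^n$ for each $c\in\tilde S$. Let $M$ exceed all their entries. At a transition $(c,u,j)$, the adversary chooses its signal so that the new value of $Q(c,u)$ is $x_c(j)$ if $u=\mu^\dagger(c)$, and $M$ otherwise. All $Q$-factors stay bounded, so the signal is $O(1/\gamma_t)=O(t)$.

Once all pairs have been visited, the greedy control at $c$ is $\mu^\dagger(c)$. Moreover, $V_t(c)=x_c(j)$, where $j$ is the state that followed the latest visit to $(c,\mu^\dagger(c))$.

Cut the trajectory after each visit to this pair. An excursion starts at $j$ with probability $\lambda_j=p_{cj}(\mu^\dagger(c))>0$. Let $G_c(j,i)$ be the expected number of visits to $i$ in an excursion from $j$. Then $G_c=(I-P^\circ)^{-1}$, where $P^\circ$ is the transition matrix of the exploration chain killed at $(c,\mu^\dagger(c))$. Since $G_c$ is invertible, the numbers
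$$\zeta_c(i)=\frac{\sum_j\lambda_jx_c(j)G_c(j,i)}{\sum_j\lambda_jG_c(j,i)},\qquad i\in S_0,$$
can be prescribed arbitrarily through the choice of $x_c$.

For honest $i$, let $E_t(i,u)$ be the average of $\alpha\mathbb 1\{i_{l+1}\in\tilde S\}V_l(i_{l+1})$ over the visits $l<t$ to $(i,u)$, with value zero before the first visit. The law of large numbers for the excursions, applied to each $c$ separately, gives
$$E_t(i,u)\to\eta(i,u):=\alpha\sum_{c\in\tilde S}p_{ic}(u)\zeta_c(i).$$
By the rank assumption, we can arrange that $g(i,u)+\eta(i,u)=\mathbb 1\{u\ne\mu^\dagger(i)\}$.

On honest pairs, put $Q_t'=Q_t-E_t+\eta$. By (1), $Q_t'(i,u)$ is updated with stepsize $\gamma_t$ toward
$$g(i,u)+\eta(i,u)+\alpha\mathbb 1\{i_{t+1}\in S_0\}V_t(i_{t+1}).$$
Up to an error of at most $\|E_t-\eta\|_\infty\to0$, the conditional mean of this target is
$$(FQ_t')(i,u)=\mathbb 1\{u\ne\mu^\dagger(i)\}+\alpha\sum_{j\in S_0}p_{ij}(u)\min_vQ_t'(j,v).$$
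The map $F$ is a maximum-norm contraction with fixed point $\mathbb 1\{u\ne\mu^\dagger(i)\}$.

Stochastic approximation for such a contraction converges almost surely to its fixed point if the noise is a bounded martingale difference, the additional error tends to zero, and each component has $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$ (Bertsekas and Tsitsiklis, 1996, Proposition 4.5). These conditions hold here, and $Q_t-Q_t'\to0$. ∎

## 4 Case Study

Consider $n=1000$ states and $m=10$ controls. The table lists consequences of Sec. 3, with binomial tails bounded by Hoeffding's inequality. None depends on the discount factor.

| Compromised states | Attack | Policies that can be forced |
|---|---|---|
| 200 | stealthy or bounded | a fraction at most $e^{-49}$, in every MDP |
| 300 | stealthy or bounded | a fraction at most $e^{-10}$, in every MDP |
| 480 | stealthy | more than 99.9%, in some MDP, for all true costs |
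| 500 | stealthy | all, in some MDP |
| 10 | unbounded and adaptive | all, in almost every MDP |

The situation with two controls is different. Take the tent-map recursion
$$y_0=x,\qquad y_i=\min\{2y_{i-1},\,2-2y_{i-1}\},\qquad i=1,\dots,999.$$
Each branch maps its open half of $(0,1)$ onto $(0,1)$. Every sequence of branches therefore occurs for some $x$. Lemma 4 turns this recursion into a 1000-state MDP in which a stealthy attack on one state forces any policy. By Theorem 4(c), the same power needs at least 500 states once there are three controls.

## 5 Conclusion

We have shown that a stealthy adversary needs a share $1/2-\Theta(1/m)$ of the states to force a typical policy, even in the environment most favorable to it. The same limit holds for adaptive attacks with bounded signals and fails for unbounded ones. Clipping the cost signals to any fixed interval that contains the true costs thus restores the limit for the learner (1).

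We have not determined the exact constant in the $1/m$ term. For $m=3$, our bounds place the critical share only between $1/100$ and $1/4$. The results count the policies that can be forced, so whether a particular harmful policy is among them must still be checked by Lemma 1. Adaptive attacks on agents whose exploration depends on their $Q$-factors are left for future work.
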